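\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dq}{\tilde{\mathcal{D}}}
\newcommand{\Tub}{\mathrm{Tub}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Query Complexity Bound\\ for the Homology of Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The topology of a decision boundary can be learned from a small number of well-chosen labels. Li, Dasarathy, Natesan Ramamurthy and Berisha bounded the number of queries after which a graph bisection algorithm yields a labeled \v{C}ech complex homotopy equivalent to the boundary. We give a short, self-contained proof of their theorem, with the same algorithm and constants. Their chain of imported results is replaced by one obtuse angle, one halving argument and union bounds. The original proof also treats a bound on the expected size of a random cut as if it always held. We close this gap by showing that an expensive binary search must discover a vertex with no previously queried neighbor of its own label. The same observation removes the logarithmic factor from the main term of the bound.
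\end{abstract}

\section{Introduction}

The shape of a decision boundary is one measure of how hard a classification problem is, and its homology can be used to match datasets with models~\cite{rvm}. Only points close to the boundary carry this information, so most labels bought by a passive learner are wasted. Li et al.~\cite{ldrb} proposed to choose the labels with the $S^2$ algorithm~\cite{dnz}. Their main theorem gives a query budget that suffices to recover the homotopy type of the boundary.

In this paper, we prove that theorem directly. The original proof combines the reconstruction theorem of Niyogi, Smale and Weinberger~\cite{nsw}, the passive sampling theorem of~\cite{rvm}, and the query bound of~\cite{dnz}. The last of these is obtained by decomposing the cut into components and measuring how tightly each is clustered in a metric on edges. We use none of the three results. From outside we take only basic facts about the condition number, the nerve theorem and the Chernoff bound.

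Several earlier works supply ideas that we reuse. Our reconstruction step is the obtuse-angle argument of B\"urgisser, Cucker and Lairez~\cite[Theorem~2.8]{bcl}, itself a variation on~\cite{nsw}. We obtain the full range of radii by placing its auxiliary point at the distance used by Attali et al.~\cite[Theorem~3]{attali}, and we claim nothing for this step but brevity. The occupancy bound comes from~\cite{nsw,rvm}. The treatment of random queries and the division of the others into runs come from~\cite{dnz}, which builds on~\cite{afshani} and is refined in~\cite{hs2}. To our knowledge, the way we count long runs and the concentration argument based on it are new.

The paper makes two contributions.
\begin{itemize}
\item We replace the clustering analysis of $S^2$ by a count of nonadjacent vertices. Everything that the argument of~\cite{ldrb} establishes then follows from Appendices~\ref{app:ball} and~\ref{app:s2} and one union bound.
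\item We use the same count to justify the stated budget, for which the original argument is incomplete (Remark~\ref{rem:gap}), and to improve it for large samples (Remark~\ref{rem:log}).
\end{itemize}

\section{Preliminaries}

This section recalls the setting of~\cite{ldrb} and makes its conventions explicit.

\subsection{The Decision Boundary and the Data}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d.\ in $\mathbb{R}^d\times\{0,1\}$. Write $\mu_{\mathcal X}$ for the law of $x_i$, which has a density, $\mu_{\mathcal X|y}$ for the class-conditional laws, and $P(y)$ for the class probabilities. The learner sees $\D=\{x_1,\dots,x_n\}$, and a query at $x_i$ reveals $y_i$. Let $\D^y$ be the set of sample points with label $y$.

Let $f$ be the Bayes classifier and $\M$ its decision boundary, where the two posterior probabilities agree. As in~\cite{rvm}, a decision boundary is a hypersurface. Precisely, $\M$ is a compact hypersurface without boundary in $\mathbb{R}^d$, $d\ge2$, and it meets every segment whose ends have different values of $f$. The last property is automatic for a continuous posterior. Degenerate sets $\M$ are discussed in Remark~\ref{rem:gap}. Balls $B_s(x)$ and tubes $\Tub_s(\M)=\{x:\dist(x,\M)\le s\}$ are closed.

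\begin{assumption}\label{a1}
$\M$ has condition number $1/\tau$.
\end{assumption}

We use two standard consequences.
\begin{enumerate}
\item[(F1)] The nearest-point map $\pi$ onto $\M$ is well defined and continuous at distances less than $\tau$, and $x-\pi(x)$ is normal to $\M$. For every unit normal $\nu$ at $p\in\M$, we have $\dist(p+\tau\nu,\M)=\tau$~\cite[Theorem~4.8]{federer}.
\item[(F2)] The outward unit normal satisfies $\norm{\nu(p)-\nu(q)}\le\norm{p-q}/\tau$~\cite{lp}.\footnote{The open $\tau$-balls centered at $p+\tau\nu(p)$ and $q-\tau\nu(q)$ lie on opposite sides of $\M$, so they are disjoint. The same holds with $p$ and $q$ exchanged. Hence $\norm{\tau(\nu(p)+\nu(q))\pm(p-q)}\ge2\tau$; square these two inequalities and add.}
\end{enumerate}

Let $\Tub_w(\M)$ be the smallest tube containing the region where both class densities are positive. All we need about $w$ is that, almost surely,
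\begin{equation}\label{eq:clean}
y_i=f(x_i)\quad\text{whenever }x_i\notin\Tub_w(\M).
\end{equation}
The proof therefore covers both kinds of label that occur in~\cite{ldrb}: labels drawn from the posterior, and the labels $y_i=f(x_i)$. In either case $\D^y$, $P(y)$ and $\mu_{\mathcal X|y}$ all refer to the labels that the oracle returns.\footnote{The two kinds cannot be mixed. If the classes overlap, one can thin the density on the side $f=0$ of $\M$ while keeping Assumption~\ref{a3}(a) for the posterior labels. With high probability no sample point near $\M$ then has $f=0$, and the complex defined through $f$ is empty.}

\subsection{The Labeled \v{C}ech Complex}\label{sec:lc}

\begin{definition}[\cite{rvm,ldrb}]
Given a set $\Dq\subseteq\D$ of queried points, let $S$ consist of the points of $\Dq\cap\D^0$ within distance $\gamma$ of $\Dq\cap\D^1$. The $(\epsilon,\gamma)$-labeled \v{C}ech (L\v{C}) complex of $\Dq$ is the nerve of the balls $B_\epsilon(s)$, $s\in S$.
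\end{definition}

\begin{assumption}\label{a2}
$w<(\sqrt9-\sqrt8)\tau$.
\end{assumption}

The parameters range over the same values as in~\cite[Proposition~1]{ldrb}. That is, $\gamma>0$ satisfies $r:=w+\gamma<(\sqrt9-\sqrt8)\tau$, and $\epsilon$ lies strictly between the two numbers $\frac12\bigl(r+\tau\pm\sqrt{r^2+\tau^2-6r\tau}\bigr)$. In particular $\tau>5r$. Expanding the squares shows that the condition on $\epsilon$ is exactly
\begin{equation}\label{eq:eps}
\epsilon^2+(\tau+r-\epsilon)^2<(\tau-r)^2 .
\end{equation}

\begin{proposition}\label{prop}
Let $S\subseteq\Tub_r(\M)$ be finite, and suppose that every point of $\M$ is within distance $r$ of $S$. Then the nerve of the balls $B_\epsilon(s)$, $s\in S$, is homotopy equivalent to $\M$.
\end{proposition}

The proof is in Appendix~\ref{app:ball}.

\section{Active Learning of the Homology}

\subsection{The Algorithm}

\textbf{Label query phase.} Let $G$ be the graph on $\D$ that joins points at distance at most $\gamma$. The $S^2$ algorithm repeats the following step until its budget is spent or all vertices have been queried. If some path in the current graph joins two queried vertices with opposite labels, it queries a midpoint of a shortest such path, with ties broken arbitrarily. We call this a \emph{bisection query}. Otherwise it makes a \emph{random query}, at a uniformly chosen unqueried vertex. It then deletes every edge whose ends are both queried and have opposite labels.

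\medskip\noindent
\textbf{Homology estimation phase.} The output is the L\v{C} complex of the set $\Dq$ of queried vertices.

\subsection{Query Complexity of the Algorithm}

The cut $C$ is the set of edges of $G$ with oppositely labeled ends, and $\partial C$ is the set of these ends. Let $\beta n$ be the number of vertices in a smallest component of $G-C$. By~\eqref{eq:clean}, a cut edge either has an end in $\Tub_w(\M)$ or meets $\M$. Its length is at most $\gamma$, so
\begin{equation}\label{eq:tube}
\partial C\subseteq\Tub_r(\M).
\end{equation}
Call a subset of $\partial C$ \emph{scattered} if it contains no two adjacent vertices with the same label. Let $I$ be the largest size of a scattered set, and let $L=\lceil\log_2n\rceil$. The next lemma holds for any labeled graph with $n\ge3$ vertices.

\begin{lemma}\label{lem:s2}
Let $\alpha\in(0,1)$ and $T=\log\frac1{\beta\alpha}\big/\log\frac1{1-\beta}$, with $T=0$ if $\beta=1$. With probability at least $1-\alpha$ over the random queries, $\partial C\subseteq\Dq$ as soon as
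\[
|\Dq|\ \ge\ T+2|\partial C|+(L-2)I .
\]
In particular, $T+L|\partial C|$ queries suffice.
\end{lemma}

Let $N_s$ be the least number of $s$-balls centered on $\M$ that cover $\M$.

\begin{assumption}\label{a3}
\textbf{(a)} $\inf_{p\in\M}\mu_{\mathcal X|y}(B_{\gamma/4}(p))>\rho^y_{\gamma/4}>0$ for $y\in\{0,1\}$.
\textbf{(b)} $\sup_{p\in\M}\mu_{\mathcal X}(B_{w+\gamma}(p))<h_{w+\gamma}$.
\textbf{(c)} $\mu_{\mathcal X}(\Tub_{w+\gamma}(\M))\le N_{w+\gamma}h_{w+\gamma}$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{ldrb}}]\label{thm}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that $\gamma,\epsilon$ are as in Section~\ref{sec:lc}. Let $\delta\in(0,1)$, put $\alpha=1-\sqrt{1-\delta}$, and suppose that
\begin{equation}\label{eq:n}
|\D|>\max_{y\in\{0,1\}}\frac{\log(2N_{\gamma/4})+\log(1/\alpha)}{P(y)\,\rho^y_{\gamma/4}} .
\end{equation}
Then, with probability at least $1-\delta$, the $(\epsilon,\gamma)$-L\v{C} complex of $\Dq$ is homotopy equivalent to $\M$ whenever
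\begin{equation}\label{eq:budget}
|\Dq|>\frac{\log[1/(\beta\alpha)]}{\log[1/(1-\beta)]}+|\D|\,N_{w+\gamma}h_{w+\gamma}\bigl(\lceil\log_2|\D|\rceil+1\bigr).
\end{equation}
\end{theorem}

From now on $m=nN_{w+\gamma}h_{w+\gamma}$, so the right side of~\eqref{eq:budget} is $T+(L+1)m$.

\begin{remark}\label{rem:gap}
The argument of~\cite{ldrb} proves the theorem with $|\partial C|$ in place of $m$, and then asserts that $|\partial C|\le m$. Assumption~\ref{a3}(c) gives this only in expectation.

The version with $|\partial C|$ follows at once from the statements above. Cover $\M$ by $N_{\gamma/4}$ balls of radius $\gamma/4$ centered on $\M$. By~\eqref{eq:n}, a given ball misses a given label with probability at most $\alpha/(2N_{\gamma/4})$. So with probability at least $1-\alpha$, every ball contains both labels, and hence a point of $\D^0\cap\partial C$. Given the sample, Lemma~\ref{lem:s2} yields $S=\D^0\cap\partial C$ with probability at least $1-\alpha$. Now apply~\eqref{eq:tube} and Proposition~\ref{prop}, and note that $(1-\alpha)^2=1-\delta$.

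This version holds even if $\M$ is a finite set or has higher codimension. We use that $\M$ is a hypersurface with $d\ge2$ only to pass from $|\partial C|$ to $m$, and we do not claim that passage in the degenerate cases.
\end{remark}

\begin{remark}\label{rem:log}
Lemmas~\ref{lem:s2}--\ref{lem:sample} also show that $T+3m+14(r/\gamma)N_{\gamma/4}L$ queries suffice. For fixed distribution and $\gamma$, this is $T+3N_{w+\gamma}h_{w+\gamma}\,n+O(\log n)$. By contrast, the right side of~\eqref{eq:budget} exceeds $n$ for all large $n$.
\end{remark}

The complete proof is in the appendices, and the idea is as follows. A binary search costs more than two queries only if it finds a cut vertex with no previously queried neighbor of the same label. Such vertices form a scattered set, so the logarithm is paid at most $I$ times. The number of sample points in the tube may well exceed $m$. However, \eqref{eq:n} forces many of them to share small balls with others of their label, and this keeps $I$ at most $m$ with high probability.

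\section{Conclusions}

We have given an elementary proof of the query bound of~\cite{ldrb}, with its original constants and with the fluctuation of the cut accounted for. The proof shows that the logarithmic cost of bisection is governed by a packing number of the boundary, which does not grow with the sample.

\appendix

\section{Recovering a Manifold from a Union of Balls}\label{app:ball}

The nerve theorem says that the nerve of a finite family of closed convex sets in $\mathbb{R}^d$ is homotopy equivalent to their union~\cite[Section~III.2]{eh}.

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $U=\bigcup_{s\in S}B_\epsilon(s)$. By~\eqref{eq:eps}, $2r<\epsilon<\tau-r$, so $\M\subseteq U$ and $\pi$ is continuous on $U$. It suffices to show that $U$ contains the segment from each $x\in U\setminus\M$ to $p=\pi(x)$, since these segments then give a deformation retraction of $U$ onto $\M$.

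Choose $s\in S$ with $x\in B_\epsilon(s)$. Write $x=p+t\nu$ with $\nu$ a unit normal and $0<t<\tau$, and put $z_u=p+u\nu$. For $0\le u\le\epsilon-r$, the point $z_u$ lies in $U$ because $p$ is within $r$ of $S$. If $\epsilon-r\le u\le t$ and $z_u\in B_\epsilon(s)$, then~\eqref{eq:eps} and (F1) give
\[
\norm{s-z_u}^2+\norm{z_u-z_\tau}^2\le\epsilon^2+(\tau+r-\epsilon)^2<(\tau-r)^2\le\norm{s-z_\tau}^2 .
\]
So the angle at $z_u$ between $s$ and $z_\tau$ is obtuse, and decreasing $u$ moves $z_u$ strictly closer to $s$. Starting from $z_t=x$, the point $z_u$ therefore stays in $B_\epsilon(s)$ as long as $u\ge\epsilon-r$.
\end{proof}

\section{Analysis of the $S^2$ Algorithm}\label{app:s2}

\begin{proof}[Proof of Lemma~\ref{lem:s2}]
Let the algorithm continue until every vertex is queried.

\emph{Bisection queries.} Let $\ell$ be the length of the path being bisected. Edge deletion ensures $\ell\ge2$, and by minimality the interior vertices of the path are unqueried. After the query, one half of the path has oppositely labeled queried ends. So if no edge is deleted, the next query bisects a path of length at most $\lceil\ell/2\rceil$.

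Divide the bisection queries into \emph{runs}, ending a run whenever an edge is deleted. A run that starts at length $\ell$ has at most $\lceil\log_2\ell\rceil\le L$ queries. Its last query lies in $\partial C$, so there are at most $|\partial C|$ runs.

Consider a run with more than two queries, and let $uv$ be an edge deleted at its end. The run started with $\ell\ge4$. At that moment one of $u,v$ was neither queried nor adjacent to a queried vertex of its own label. Otherwise $uv$ would have extended to a path of length at most $3$ between oppositely labeled queried vertices. Mark this vertex. It is queried by the end of the run, so no vertex marked later can equal it or be a neighbor of it with the same label. The marked vertices thus form a scattered set, and at most $I$ runs have more than two queries. The total number of bisection queries is therefore at most
\[
b:=2|\partial C|+(L-2)I .
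\]

\emph{Random queries.} Generate each random query as the first unqueried term of one i.i.d.\ uniform sequence of vertices. After $t=\lceil T\rceil$ random queries, the first $t$ terms have all been queried. There are at most $1/\beta$ components of $G-C$, so these terms meet every component except with probability at most $\beta^{-1}(1-\beta)^t\le\alpha$.

Once every component contains a queried vertex, any undeleted cut edge extends to a path between oppositely labeled queried vertices. No further random query is then made until all of $\partial C$ is queried. Hence $\partial C$ is queried within $t+b=\lceil T+b\rceil$ steps. The last assertion of the lemma follows from $I\le|\partial C|$.
\end{proof}

\section{Proof of the Query Complexity Bound}\label{app:main}

Write $N=N_{\gamma/4}$, and let $J$ be the largest size of a subset of $\M$ with pairwise distances greater than $\gamma/2$. A ball of radius $\gamma/4$ contains at most one point of such a set, so $J\le N$.

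\begin{lemma}\label{lem:pack}
Every component of $\M$ has diameter at least $2\tau$. Moreover, $J\ge20$ and $I\le14(r/\gamma)J\le J^2$.
\end{lemma}

\begin{proof}
Let $q\in\M$, and let $p$ be a farthest point from $q$ in its component. Then $q-p$ is a nonzero normal vector at $p$, so (F1) gives $\norm{p-q}\ge2\tau$. By connectedness, the distance from $q$ takes every value in $[0,2\tau]$ on this component. Hence $J\ge4\tau/\gamma>20r/\gamma\ge20$.

By~\eqref{eq:tube}, each point of $\partial C$ has the form $p+t\nu(p)$ with foot $p\in\M$ and height $t\in[-r,r]$. Divide $[-r,r]$ into $\lceil6r/\gamma\rceil\le7r/\gamma$ intervals of length at most $\gamma/3$. Suppose that two points have heights in the same interval and feet within $\gamma/2$ of each other. By (F2), their distance is at most $(1+r/\tau)\gamma/2+\gamma/3<\gamma$, so they are adjacent. A scattered set therefore has at most $J$ points for each interval and each label.
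\end{proof}

We use the Chernoff bound in the following form~\cite[Theorem~2.1]{jlr}: if $X$ is binomial and $\mathbb{E}X\le a<b$, then
\begin{equation}\label{eq:ch}
\Pr(X\ge b)\le\exp\bigl(-(b-a)^2/(2b)\bigr).
\end{equation}

\begin{lemma}\label{lem:sample}
Under the hypotheses of Theorem~\ref{thm}, $n\ge3$, and with probability at least $1-\alpha$ all of the following hold:
\textbf{(a)} every point of $\M$ is within $\gamma$ of $\D^0\cap\partial C$;
\textbf{(b)} $|\partial C|\le3m/2$;
\textbf{(c)} $I\le m$.
\end{lemma}

\begin{proof}
Put $\Lambda=\log(2N/\alpha)\ge\log40>2$. We exclude $2N$ events, each of probability at most $e^{-\Lambda}=\alpha/(2N)$: there are $2N-2$ for (a), and one each for (b) and (c). By~\eqref{eq:n} and Assumption~\ref{a3}(a), a sample point falls in a given $\gamma/4$-ball centered on $\M$ and has a given label with probability at least $\Lambda/n$.

(a) Cover $\M$ by such balls $A_1,\dots,A_N$. For each $j<N$ and each label, exclude the event that $A_j$ contains no sample point with that label. Its probability is at most $(1-\Lambda/n)^n\le e^{-\Lambda}$. Each $A_j$ with $j<N$ then contains a point of $\D^0\cap\partial C$. The ball $A_N$ meets one of the others, since otherwise it would contain a whole component of $\M$, contrary to Lemma~\ref{lem:pack}. As the balls have diameter $\gamma/2$, (a) follows.

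(b) Fix $J$ disjoint $\gamma/4$-balls centered on $\M$. They lie in $\Tub_r(\M)$ and contain at least $2J\Lambda$ sample points in expectation. The whole tube contains at most $m$ in expectation, by Assumption~\ref{a3}(c). Thus both $n$ and $m$ are at least $2J\Lambda\ge40\Lambda$. By~\eqref{eq:tube} and~\eqref{eq:ch},
\[
\Pr(|\partial C|>3m/2)\le e^{-m/12}\le e^{-\Lambda}.
\]

(c) By Lemma~\ref{lem:pack} we may assume $m<J^2$. Let $X$ count the sample points in the tube but outside the $J$ balls, so that $\mathbb{E}X\le m-2J\Lambda$. A scattered set has at most two points in each ball, so $I\le2J+X$. By~\eqref{eq:ch} and $\Lambda>2$,
\[
\Pr(I>m)\le\Pr(X\ge m-2J)\le e^{-2J^2(\Lambda-1)^2/m}\le e^{-2(\Lambda-1)^2}\le e^{-\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix a sample satisfying (a)--(c) of Lemma~\ref{lem:sample}. Then
\[
2|\partial C|+(L-2)I\le3m+(L-2)m=(L+1)m .
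\]
By Lemma~\ref{lem:s2}, with conditional probability at least $1-\alpha$, we have $\partial C\subseteq\Dq$ whenever~\eqref{eq:budget} holds. The vertex set of the L\v{C} complex is then $S=\D^0\cap\partial C$. By~\eqref{eq:tube}, (a) and $\gamma\le r$, Proposition~\ref{prop} applies to $S$. The complex is therefore homotopy equivalent to $\M$ with probability at least $(1-\alpha)^2=1-\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{rvm} K.~Natesan Ramamurthy, K.~R. Varshney and K.~Mody, ``Topological data analysis of decision boundaries with application to model selection,'' \emph{ICML}, 2019. arXiv:1805.09949.

\bibitem{ldrb} W.~Li, G.~Dasarathy, K.~Natesan Ramamurthy and V.~Berisha, ``Finding the homology of decision boundaries with active learning,'' \emph{NeurIPS}, 2020. arXiv:2011.09645.

\bibitem{dnz} G.~Dasarathy, R.~Nowak and X.~Zhu, ``$S^2$: An efficient graph based active learning algorithm with application to nonparametric classification,'' \emph{COLT}, 2015. arXiv:1506.08760.

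\bibitem{nsw} P.~Niyogi, S.~Smale and S.~Weinberger, ``Finding the homology of submanifolds with high confidence from random samples,'' \emph{Discrete Comput. Geom.} 39 (2008), 419--441.

\bibitem{bcl} P.~B\"urgisser, F.~Cucker and P.~Lairez, ``Computing the homology of basic semialgebraic sets in weak exponential time,'' \emph{J. ACM} 66(1) (2018), Article~5. arXiv:1706.07473.

\bibitem{attali} D.~Attali, H.~Dal Poz Kou\v{r}imsk\'a, C.~Fillmore, I.~Ghosh, A.~Lieutier, E.~Stephenson and M.~Wintraecken, ``Tight bounds for the learning of homotopy \`a la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds,'' \emph{SoCG}, 2024. arXiv:2206.10485.

\bibitem{afshani} P.~Afshani et al., ``On the complexity of finding an unknown cut via vertex queries,'' \emph{COCOON}, 2007.

\bibitem{hs2} I~Chien, H.~Zhou and P.~Li, ``$HS^2$: Active learning over hypergraphs,'' 2018. arXiv:1811.11549.

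\bibitem{federer} H.~Federer, ``Curvature measures,'' \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.

\bibitem{lp} M.~Lewicka and Y.~Peres, ``Which domains have two-sided supporting unit spheres at every boundary point?'' 2018. arXiv:1810.06747.

\bibitem{eh} H.~Edelsbrunner and J.~Harer, \emph{Computational Topology: An Introduction}, AMS, 2010.

\bibitem{jlr} S.~Janson, T.~\L uczak and A.~Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\end{thebibliography}
\end{document}
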